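\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}

\begin{document}

\begin{abstract}
This note concerns the compositionality theorem of Lavaei, Soudjani, and Zamani for networks of finitely many discrete-time stochastic control systems. The theorem says that a positively weighted sum of \emph{stochastic storage functions} of the subsystems is a \emph{stochastic simulation function} of the network, provided that the coupling matrices satisfy a dissipativity-type matrix inequality, a matching equality, and a well-posedness inclusion. The original proof obtains its three comparison functions from three constrained optimization problems. We prove the theorem under the same hypotheses with no optimization problem and no function inversion: the comparison functions are given in closed form, and each is checked in one line. The closed forms can be more conservative than the original functions, so we show separately how to match or improve the latter. We also give short derivations of the associated probabilistic error bound and of the storage function for quantized linear systems, and we illustrate the constants on a ring network.
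\end{abstract}

\title[A Short Proof of Dissipativity-Based Compositionality]{A Short Proof of the Dissipativity-Based Compositionality Theorem for Stochastic Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A controller for a large network is often designed on an abstraction, such as a finite Markov decision process, and then refined to the actual system. Discretizing the whole network at once is rarely feasible. One therefore abstracts each subsystem separately, and needs a theorem that turns the local error certificates into a certificate for the network.

Dissipativity theory supplies such a theorem. Adding local dissipation inequalities so that the interconnection makes the total supply nonpositive is a classical idea \cite{Wil72,MH78,AMP16}. Zamani and Arcak \cite{ZA18} applied it to abstractions of deterministic continuous-time systems, and Lavaei, Soudjani, and Zamani \cite[Theorem~4.2]{LSZ17} proved the discrete-time stochastic version considered here. Variants exist for symbolic models \cite{SGZ17}, for reduced-order stochastic models \cite{LSZ18}, and for continuous-time stochastic systems \cite{NZ20}. The deterministic version has recently been used for hierarchies of models \cite{SHFH26}.

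The simplest proofs that we know are those of \cite{ZA18,LSZ17}, which follow one plan. They bound the output error by inverting the $N$ local comparison functions, maximizing over a simplex, and inverting the value function. A second optimization problem defines the decay rate, and a third defines the input gain. One must then know that the three value functions are continuous and strictly increasing (or zero, for the gain), which both papers assert without proof.

In this note we remove that part of the argument. The output bound and the decay rate both follow by \emph{keeping only the largest coordinate}, and the input gain follows from monotonicity. The resulting functions are finite minima and sums of the given ones, so there is no value function to analyze. Together with the summation of supply rates, this proves the full theorem (Theorem~\ref{thm:main}) in two short steps, which use no other result of this note or of the literature. Neither ingredient is new in itself. The summation is that of \cite{AMP16,ZA18,LSZ17}, written in vector form, and bounding by the largest term is a standard device for comparison functions (see \cite{Kel14} for their calculus). Our contribution is the observation that these two suffice.

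The remaining material is supplementary. The theorem only asserts that comparison functions exist, but their size matters in applications, and the closed forms can lose a factor depending on $N$. Section~\ref{sec:constants} shows that the constants of \cite{LSZ17} can always be matched or improved. Section~\ref{sec:ssf} derives the probabilistic error bound, which \cite{LSZ17} takes from Kushner \cite{Kus67}, by a single recursion. Section~\ref{sec:mdp} proves the other result that \cite{LSZ17} calls main, on linear subsystems.

\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation}
We write $[x_1;\ldots;x_N]$ for a stacked vector, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathsf{diag}$ for a block diagonal matrix. The class $\K$ consists of the continuous, strictly increasing functions $\gamma:\R_{\ge0}\to\R_{\ge0}$ with $\gamma(0)=0$, and $\Kinf$ consists of its unbounded members. State, input, and output sets are Borel subsets of Euclidean spaces. System maps, storage functions, and simulation functions are measurable.

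\subsection{Systems}
A discrete-time stochastic control system (dt-SCS) is a tuple $\Sigma=(X,U,W,\varsigma,f,Y_1,Y_2,h_1,h_2)$ with dynamics
\[
x(k+1)=f(x(k),\nu(k),w(k),\varsigma(k)),\qquad y_1(k)=h_1(x(k)),\qquad y_2(k)=h_2(x(k)).
\]
Here $x\in X$ is the state and $\varsigma(0),\varsigma(1),\ldots$ is an i.i.d.\ noise sequence. The input $\nu\in U$ and the output $y_1\in Y_1$ are \emph{external}, while $w\in W$ and $y_2\in Y_2$ are \emph{internal}. A system without internal signals is written $(X,U,\varsigma,f,Y,h)$. Hats mark the corresponding objects of an abstraction $\widehat\Sigma$, which is driven by the same noise as $\Sigma$. In one-step inequalities, $\E$ is the expectation over one noise sample, with states and inputs held fixed.

\section{Stochastic Storage and Simulation Functions}\label{sec:ssf}

The two definitions below are those of \cite{LSZ17}, with $\rho$ in place of $\rho_{\mathrm{ext}}$. For a symmetric matrix $\bar X$ with blocks $\bar X^{jl}$, $j,l\in\{1,2\}$, the associated \emph{supply rate} is
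\[
s(a,b):=\begin{bmatrix}a\\ b\end{bmatrix}^T
\begin{bmatrix}\bar X^{11}&\bar X^{12}\\ \bar X^{21}&\bar X^{22}\end{bmatrix}
\begin{bmatrix}a\\ b\end{bmatrix}.
\]

\begin{definition}\label{def:sstf}
Let $\Sigma$ and $\widehat\Sigma$ be dt-SCS with $\hat Y_1\subseteq Y_1$. We call $V:X\times\hat X\to\R_{\ge0}$ a stochastic storage function (SStF) from $\widehat\Sigma$ to $\Sigma$ if the following holds for some $\alpha\in\Kinf$, $\kappa\in\K$, $\rho\in\Kinf\cup\{0\}$, $\psi\ge0$, matrices $G,\hat G,H$, and supply rate $s$. For all $x,\hat x$,
\begin{equation}\label{eq:st1}
\alpha(\|h_1(x)-\hat h_1(\hat x)\|)\le V(x,\hat x),
\end{equation}
and for all $x,\hat x,\hat\nu$ there is $\nu\in U$ such that, for all $w\in W$ and $\hat w\in\hat W$,
\begin{multline}\label{eq:st2}
\E\,V\big(f(x,\nu,w,\varsigma),\hat f(\hat x,\hat\nu,\hat w,\varsigma)\big)-V(x,\hat x)\\
\le-\kappa(V(x,\hat x))+\rho(\|\hat\nu\|)+\psi+s\big(Gw-\hat G\hat w,\;h_2(x)-H\hat h_2(\hat x)\big).
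\end{multline}
\end{definition}

\begin{definition}\label{def:ssf}
Let $\Sigma$ and $\widehat\Sigma$ have no internal signals, and let $\hat Y\subseteq Y$. We call $V:X\times\hat X\to\R_{\ge0}$ a stochastic simulation function (SSF) from $\widehat\Sigma$ to $\Sigma$ if the following holds for some $\alpha\in\Kinf$, $\kappa\in\K$, $\rho\in\Kinf\cup\{0\}$, and $\psi\ge0$. For all $x,\hat x$,
\begin{equation}\label{eq:sim1}
\alpha(\|h(x)-\hat h(\hat x)\|)\le V(x,\hat x),
\end{equation}
and for all $x,\hat x,\hat\nu$ there is $\nu\in U$ such that
\begin{equation}\label{eq:sim2}
\E\,V\big(f(x,\nu,\varsigma),\hat f(\hat x,\hat\nu,\varsigma)\big)-V(x,\hat x)\le-\kappa(V(x,\hat x))+\rho(\|\hat\nu\|)+\psi.
\end{equation}
\end{definition}

A map $(x,\hat x,\hat\nu)\mapsto\nu$ realizing \eqref{eq:st2} or \eqref{eq:sim2} is an \emph{interface function}. The next theorem explains what an SSF is good for. The bound is Kushner's \cite{Kus67}. We prove it by freezing the process at the exit time and iterating, as Xue does for a related bound \cite[Theorem~1]{Xue24}, and we treat its two cases together.

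\begin{theorem}\label{thm:prob}
Let $V$ be an SSF with $\kappa(r)\ge\hat\kappa r$ for some $\hat\kappa\in[0,1)$, and let $\Sigma$ be driven through a measurable interface function. Assume for each $k$ that $\rho(\|\hat\nu(k)\|)+\psi\le\hat\psi$ almost surely, with $\hat\psi$ constant, and that $\varsigma(k)$ is independent of
\[
\mathcal F_k:=\sigma\big(x(0),\hat x(0),\hat\nu(0),\ldots,\hat\nu(k),\varsigma(0),\ldots,\varsigma(k-1)\big).
\]
For $\varepsilon>0$ put $\beta:=\hat\psi/\alpha(\varepsilon)$ and $c:=\min\{\hat\kappa,\beta\}$. Then, for every integer $T\ge0$,
\[
\mathbb P\Big\{\max_{0\le k\le T}\|y(k)-\hat y(k)\|\ge\varepsilon\;\Big|\;x(0),\hat x(0)\Big\}
\le(1-c)^T\,\frac{V(x(0),\hat x(0))}{\alpha(\varepsilon)}+\beta\sum_{k=0}^{T-1}(1-c)^k.
\]
\end{theorem}

\begin{proof}
Let $\xi_k:=V(x(k),\hat x(k))/\alpha(\varepsilon)$, so that $\E[\xi_{k+1}\mid\mathcal F_k]\le(1-\hat\kappa)\xi_k+\beta$ by \eqref{eq:sim2}. Let $\tau$ be the first $k$ with $\xi_k\ge1$. Set $Z_k:=\xi_k$ for $k<\tau$ and $Z_k:=1$ for $k\ge\tau$. Then
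\[
\E[Z_{k+1}\mid\mathcal F_k]\le(1-c)Z_k+\beta.
\]
On $\{k<\tau\}$ this holds because $Z_{k+1}\le\xi_{k+1}$ and $c\le\hat\kappa$. On $\{k\ge\tau\}$ it holds because $Z_{k+1}=Z_k=1$ and $c\le\beta$. By \eqref{eq:sim1}, the event in question forces $Z_T=1$, so its probability is at most $\E[Z_T\mid x(0),\hat x(0)]$. Iterate the recursion and use $Z_0\le\xi_0$.
\end{proof}

For $\hat\kappa>0$, the cases $c=\beta$ and $c=\hat\kappa$ give the two formulas of \cite[Theorem~3.5]{LSZ17}. If $\rho\equiv0$ and $\psi=0$, take $\hat\kappa=\hat\psi=0$, apply the theorem with $\varepsilon'<\varepsilon$, and let $T\to\infty$ and then $\varepsilon'\uparrow\varepsilon$. This gives the infinite-horizon bound $V(x(0),\hat x(0))/\alpha(\varepsilon)$ of \cite[Corollary~3.6]{LSZ17}.

\section{Compositional Abstractions for Interconnected Systems}

\subsection{Interconnections}

\begin{definition}\label{def:net}
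Let $\Sigma_i=(X_i,U_i,W_i,\varsigma_i,f_i,Y_{1i},Y_{2i},h_{1i},h_{2i})$, $i=1,\ldots,N$, be dt-SCS, and let $M$ be a real matrix with $M\prod_iY_{2i}\subseteq\prod_iW_i$. Their interconnection with coupling matrix $M$ is the system with state $x=[x_1;\ldots;x_N]$, input $\nu=[\nu_1;\ldots;\nu_N]$, noise $\varsigma=(\varsigma_1,\ldots,\varsigma_N)$, and output $h(x)=[h_{11}(x_1);\ldots;h_{1N}(x_N)]$, in which each $x_i$ evolves by $f_i$ under the internal inputs
\[
[w_1;\ldots;w_N]=My_2,\qquad y_2:=[h_{21}(x_1);\ldots;h_{2N}(x_N)].
\]
\end{definition}

\subsection{The Compositionality Theorem}
Suppose that $V_i$ is an SStF from $\widehat\Sigma_i$ to $\Sigma_i$ for each $i$, and mark its data in Definition~\ref{def:sstf} with the index $i$. Put $G:=\mathsf{diag}(G_1,\ldots,G_N)$, and define $\hat G$ and $H$ likewise. Given weights $\mu_i$, let $\bar X_{cmp}$ be the $2\times2$ block matrix whose $(j,l)$ block is $\mathsf{diag}(\mu_1\bar X_1^{jl},\ldots,\mu_N\bar X_N^{jl})$. The following is \cite[Theorem~4.2]{LSZ17}, with explicit comparison functions added.

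\begin{theorem}\label{thm:main}
Let $\Sigma$ be the interconnection of $\Sigma_1,\ldots,\Sigma_N$ with coupling matrix $M$, and let $V_i$ be an SStF from $\widehat\Sigma_i$ to $\Sigma_i$ for each $i$. Suppose that $\mu_1,\ldots,\mu_N>0$ and $\hat M$ satisfy
\begin{align}
\begin{bmatrix}GM\\ I\end{bmatrix}^T\bar X_{cmp}\begin{bmatrix}GM\\ I\end{bmatrix}&\preceq0,\label{eq:c1}\\
GMH&=\hat G\hat M,\label{eq:c2}\\
\hat M\textstyle\prod_i\hat Y_{2i}&\subseteq\textstyle\prod_i\hat W_i.\label{eq:c3}
\end{align}
Let $\widehat\Sigma$ be the interconnection of $\widehat\Sigma_1,\ldots,\widehat\Sigma_N$ with coupling matrix $\hat M$. Then $V(x,\hat x):=\sum_i\mu_iV_i(x_i,\hat x_i)$ is an SSF from $\widehat\Sigma$ to $\Sigma$. With $m:=\sum_i\mu_i$, one may take
\begin{equation}\label{eq:closed}
\begin{aligned}
\alpha(r)&:=\min_i\mu_i\alpha_i(r/\sqrt N),&\qquad \kappa(r)&:=\min_i\mu_i\kappa_i(r/m),\\
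\rho(r)&:=\textstyle\sum_i\mu_i\rho_i(r),& \psi&:=\textstyle\sum_i\mu_i\psi_i.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Finite minima and positive combinations preserve $\K$ and $\Kinf$, so $\alpha\in\Kinf$, $\kappa\in\K$, and $\rho\in\Kinf\cup\{0\}$. Fix $x,\hat x,\hat\nu$, and write $V=V(x,\hat x)$, $v_i=V_i(x_i,\hat x_i)$, and $e_i=\|h_{1i}(x_i)-\hat h_{1i}(\hat x_i)\|$.

\emph{Step 1: keep the largest coordinate.} The largest $e_j$ is at least $\|h(x)-\hat h(\hat x)\|/\sqrt N$, the largest $v_l$ is at least $V/m$, and each $\|\hat\nu_i\|$ is at most $\|\hat\nu\|$. Hence, using \eqref{eq:st1} in the first line,
\begin{align}
V\ge\textstyle\sum_i\mu_i\alpha_i(e_i)&\ge\mu_j\alpha_j(e_j)\ge\alpha(\|h(x)-\hat h(\hat x)\|),\label{eq:A}\\
\textstyle\sum_i\mu_i\kappa_i(v_i)&\ge\mu_l\kappa_l(v_l)\ge\kappa(V),\label{eq:B}\\
\textstyle\sum_i\mu_i\rho_i(\|\hat\nu_i\|)&\le\rho(\|\hat\nu\|).\label{eq:C}
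\end{align}
Inequality \eqref{eq:A} is \eqref{eq:sim1}.

\emph{Step 2: add the dissipation inequalities.} Choose each $\nu_i$ by Definition~\ref{def:sstf}. The internal inputs $My_2$ and $\hat M\hat y_2$ are admissible by Definition~\ref{def:net} and \eqref{eq:c3}, so \eqref{eq:st2} holds for every $i$, with a supply term $s_i(a_i,b_i)$. The stacked arguments are $b=y_2-H\hat y_2$ and, by \eqref{eq:c2}, $a=GMy_2-\hat G\hat M\hat y_2=GMb$. Thus \eqref{eq:c1} gives
\[
\sum_i\mu_is_i(a_i,b_i)=\begin{bmatrix}GMb\\ b\end{bmatrix}^T\bar X_{cmp}\begin{bmatrix}GMb\\ b\end{bmatrix}\le0.
\]
Adding the inequalities \eqref{eq:st2} with weights $\mu_i$ therefore yields
\begin{equation}\label{eq:sum}
\E\,V\big(f(x,\nu,\varsigma),\hat f(\hat x,\hat\nu,\varsigma)\big)-V\le-\sum_i\mu_i\kappa_i(v_i)+\sum_i\mu_i\rho_i(\|\hat\nu_i\|)+\psi.
\end{equation}
By \eqref{eq:B} and \eqref{eq:C}, this implies \eqref{eq:sim2}.
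\end{proof}

\subsection{Sharper Constants}\label{sec:constants}
The proof of Theorem~\ref{thm:main} is complete, and this subsection only concerns the size of the comparison functions. Step~2 does not involve \eqref{eq:closed}, so any better estimate of the three sums in \eqref{eq:A}--\eqref{eq:C} can be used instead.

\begin{remark}\label{rem:lin}
If $\kappa_i(r)\ge\hat\kappa r$ for all $i$, with $\hat\kappa>0$, then $\sum_i\mu_i\kappa_i(v_i)\ge\hat\kappa V$, and one may take $\kappa(r)=\hat\kappa r$. If $\alpha_i(r)\ge c_ir^2$ with all $c_i>0$, one may take $\alpha(r)=(\min_i\mu_ic_i)r^2$. In neither case is a factor of $N$ lost.
\end{remark}

In general, let $S:=\{u\in\R^N_{\ge0}:\|u\|=1\}$ and $\Delta:=\{u\in\R^N_{\ge0}:\sum_i\mu_iu_i=1\}$. The best bounds on the three sums that hold for arbitrary nonnegative arguments are
\begin{gather*}
\alpha^*(r):=\min_{u\in S}\sum_i\mu_i\alpha_i(ru_i),\qquad
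\kappa^*(r):=\min_{u\in\Delta}\sum_i\mu_i\kappa_i(ru_i),\\
\rho^*(r):=\max_{u\in S}\sum_i\mu_i\rho_i(ru_i).
\end{gather*}

\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:main} also holds with $\alpha^*,\kappa^*,\rho^*$ in place of $\alpha,\kappa,\rho$.
\end{proposition}

\begin{proof}
The bounds on the three sums hold by definition, so only the function classes need checking. Each function is an extremum of a jointly continuous function over a fixed compact set. It is therefore continuous, and it vanishes at $0$.

Let $r<r'$. For $\alpha^*$ and $\kappa^*$, a minimizer $u$ at $r'$ is nonzero, so it gives a strictly smaller sum at $r$. Moreover, $\alpha^*\ge\alpha$ is unbounded. If all $\rho_i$ vanish, so does $\rho^*$. Otherwise $\rho^*\ge\mu_j\rho_j$ for some $\rho_j\in\Kinf$, so $\rho^*$ is unbounded and is positive for $r>0$. A maximizer at $r>0$ then has a positive term, and this term strictly increases on passing to $r'$.
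\end{proof}

\begin{remark}\label{rem:compare}
After the substitution $t=ru$, the functions $\kappa^*$ and $\rho^*$ are those used in \cite{LSZ17}, and $\psi$ is the same. The output bound used there is $\bar\alpha^{-1}$, where
\[
\bar\alpha(v):=\max\Big\{\sum_i\alpha_i^{-1}(t_i):t_i\ge0,\ \sum_i\mu_it_i=v\Big\}.
\]
If $u$ attains $\alpha^*(r)$, the choice $t_i=\alpha_i(ru_i)$ gives $\bar\alpha(\alpha^*(r))\ge r\sum_iu_i\ge r$. Hence $\alpha^*\ge\bar\alpha^{-1}$.

Finally, $\kappa^*(\mu_ir)\le\mu_i\kappa_i(r)$ for every $i$. So whenever $\kappa^*$ has a positive linear lower bound, as \cite[Theorem~3.5]{LSZ17} requires, Remark~\ref{rem:lin} gives the same rate without optimization.
\end{remark}

\section{Finite Markov Decision Processes for Linear Subsystems}\label{sec:mdp}

Consider a dt-SCS with
\[
f(x,\nu,w,\varsigma)=Ax+B\nu+Dw+R\varsigma\in X,\qquad h_1(x)=C_1x,\qquad h_2(x)=C_2x,
\]
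and any noise distribution. Choose $\hat X\subseteq X$, $\hat U\subseteq U$, $\hat W\subseteq W$, and a measurable quantizer $\Pi:X\to\hat X$ with $\|\Pi(x)-x\|\le\delta$ on $X$. Following \cite{LSZ17}, the abstraction has transition map $\hat f:=\Pi\circ f$ and the restricted output maps. It is a finite Markov decision process when $\hat X,\hat U,\hat W$ are finite, but finiteness is not needed below.

The next statement is \cite[Theorem~5.4]{LSZ17}, with the admissibility of the interface made explicit. The estimate is the Young inequality used there, written as a completion of squares for each noise value.

\begin{theorem}\label{thm:lin}
Suppose that $\theta\in(0,1)$, $\pi>0$, $\tilde M\succ0$, $K$, and a symmetric $\bar X$ satisfy, with $A_K:=A+BK$,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}(1+\pi)A_K^T\tilde MA_K&A_K^T\tilde MD\\ D^T\tilde MA_K&(1+\pi)D^T\tilde MD\end{bmatrix}
\preceq
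\begin{bmatrix}\theta\tilde M+C_2^T\bar X^{22}C_2&C_2^T\bar X^{21}\\ \bar X^{12}C_2&\bar X^{11}\end{bmatrix}.
\end{equation}
Suppose also that $\nu:=K(x-\hat x)+\hat\nu$ always lies in $U$, which is automatic if $U$ is the whole space or $K=0$. Then $V(x,\hat x):=(x-\hat x)^T\tilde M(x-\hat x)$ is an SStF from $\widehat\Sigma$ to $\Sigma$, with $G,\hat G,H$ identity matrices, $\kappa(r)=(1-\theta)r$, $\rho\equiv0$, and $\psi=(1+2/\pi)\lambda_{\max}(\tilde M)\delta^2$. Moreover, \eqref{eq:st2} holds for each noise value, without the expectation.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:st1} holds with $\alpha(r)=\lambda_{\min}(\tilde M)r^2/\|C_1\|^2$, or with any $\alpha\in\Kinf$ if $C_1=0$. Put $e=x-\hat x$, $d=w-\hat w$, $z=f(\hat x,\hat\nu,\hat w,\varsigma)$, and $F=z-\Pi(z)$. The difference of the next states is $p+q+F$, where $p=A_Ke$ and $q=Dd$. With $|u|^2:=u^T\tilde Mu$, expanding the squares gives
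\begin{multline*}
|p+q+F|^2+\pi|p-F/\pi|^2+\pi|q-F/\pi|^2\\
=\big[(1+\pi)(|p|^2+|q|^2)+2p^T\tilde Mq\big]+(1+2/\pi)|F|^2.
\end{multline*}
By \eqref{eq:lmi} evaluated at $[e;d]$, the bracket is at most $\theta|e|^2+s(d,C_2e)$. The last term is at most $\psi$, since $\|F\|\le\delta$. Thus $|p+q+F|^2\le\theta V(x,\hat x)+s(d,C_2e)+\psi$.
\end{proof}

\begin{remark}\label{rem:sure}
Suppose that all subsystems in Theorem~\ref{thm:main} are as in Theorem~\ref{thm:lin}. Then Step~2 needs no expectation. With $\theta:=\max_i\theta_i$, it gives
\[
V(x(k+1),\hat x(k+1))\le\theta V(x(k),\hat x(k))+\psi
\]
along every noise realization. The view of quantization as a bounded disturbance of a linear stochastic system also appears in \cite{HS18}.
\end{remark}

\section{Case Study}

We compare the constants on a ring of $N\ge3$ rooms, a simplified linear version of the example in \cite{LSZ17}. The temperature deviation of room $i$ obeys
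\[
x_i(k+1)=0.4\,x_i(k)+\nu_i(k)+0.1\,w_i(k)+\varsigma_i(k),\qquad y_{1i}=y_{2i}=x_i.
\]
Take $X_i=Y_{1i}=Y_{2i}=[-1,1]$ and $W_i=[-2,2]$, with $\nu_i$ and $\varsigma_i$ in $[-0.2,0.2]$, so that $X_i$ is invariant. The matrix $M$ is the adjacency matrix of the cycle. Let $\hat X_i=\hat Y_{2i}$ be a finite grid of precision $\delta$, let $\hat U_i\subseteq U_i$ be finite, and take $\hat W_i=\hat X_i+\hat X_i$ and $\hat M=M$.

Condition \eqref{eq:lmi} holds with equality for $\tilde M=1$, $K=0$, $\pi=1$, $\theta=0.56$, and
\[
\bar X_i=\begin{bmatrix}0.02&0.04\\0.04&-0.24\end{bmatrix}.
\]
With $\mu_i=1$, the matrix in \eqref{eq:c1} equals $0.02(M-2I)(M+6I)$. It is negative semidefinite because $M$ is symmetric with spectrum in $[-2,2]$. Conditions \eqref{eq:c2} and \eqref{eq:c3} hold by construction. Thus $V=\|x-\hat x\|^2$ is an SSF with $\rho\equiv0$ and $\psi=3N\delta^2$, and the three constructions give the following functions.
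\[
\begin{array}{l|cc}
&\alpha(r)&\kappa(r)\\ \hline
\text{closed forms \eqref{eq:closed}}&r^2/N&0.44\,r/N\\
\text{general construction in \cite{LSZ17}}&r^2/N&0.44\,r\\
\text{Remark~\ref{rem:lin}}&r^2&0.44\,r
\end{array}
\]
If $x(0)=\hat x(0)$, Remark~\ref{rem:sure} gives $\|x(k)-\hat x(k)\|^2\le3N\delta^2/0.44$ for all $k$. For $N=200$ and $\delta=0.005$, the output error stays below $0.19$ along every noise realization.

\begin{thebibliography}{SHFH26}

\bibitem[AMP16]{AMP16}
M.~Arcak, C.~Meissen, and A.~Packard.
\emph{Networks of Dissipative Systems}. Springer, 2016.

\bibitem[HS18]{HS18}
S.~Haesaert and S.~Soudjani.
Robust dynamic programming for temporal logic control of stochastic systems. arXiv:1811.11445, 2018.

\bibitem[Kel14]{Kel14}
C.~M. Kellett.
A compendium of comparison function results. \emph{Mathematics of Control, Signals, and Systems}, 26:339--374, 2014.

\bibitem[Kus67]{Kus67}
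H.~J. Kushner.
\emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem[LSZ17]{LSZ17}
A.~Lavaei, S.~Soudjani, and M.~Zamani.
From dissipativity theory to compositional construction of finite Markov decision processes. arXiv:1712.07793, 2017.

\bibitem[LSZ18]{LSZ18}
A.~Lavaei, S.~Soudjani, and M.~Zamani.
Compositional construction of infinite abstractions for networks of stochastic control systems. arXiv:1801.10505, 2018.

\bibitem[MH78]{MH78}
P.~J. Moylan and D.~J. Hill.
Stability criteria for large-scale systems. \emph{IEEE Transactions on Automatic Control}, 23(2):143--149, 1978.

\bibitem[NZ20]{NZ20}
A.~Nejati and M.~Zamani.
Compositional construction of finite MDPs for continuous-time stochastic systems: A dissipativity approach. arXiv:2005.01970, 2020.

\bibitem[SGZ17]{SGZ17}
A.~Swikir, A.~Girard, and M.~Zamani.
From dissipativity theory to compositional synthesis of symbolic models. arXiv:1710.05585, 2017.

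\bibitem[SHFH26]{SHFH26}
B.~She, T.~Hanks, J.~Fairbanks, and M.~Hale.
Control systems with model hierarchies: A category-theoretic framework. arXiv:2610.04582, 2026.

\bibitem[Wil72]{Wil72}
J.~C. Willems.
Dissipative dynamical systems, part I: General theory. \emph{Archive for Rational Mechanics and Analysis}, 45:321--351, 1972.

\bibitem[Xue24]{Xue24}
B.~Xue.
Finite-time safety and reach-avoid verification of stochastic discrete-time systems. arXiv:2404.18118, 2024.

\bibitem[ZA18]{ZA18}
M.~Zamani and M.~Arcak.
Compositional abstraction for networks of control systems: A dissipativity approach. \emph{IEEE Transactions on Control of Network Systems}, 5(3):1003--1015, 2018. arXiv:1608.01590.

\end{thebibliography}

\end{document}
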